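# The Approximability of Group Testing on General Set-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, a hypergraph $H=(V,E)$ with edges of size at most $d$ lists the sets that may be contaminated, and the contaminated edge must be identified by pooled tests. At least $\log_2|E|$ tests are needed. A random non-adaptive design, which ignores the structure of $H$, uses $O(d\log|E|)$ tests.

We show that, up to a constant factor, no efficient algorithm has a better approximation ratio than this design. For every sufficiently large fixed $d$, it is NP-hard to distinguish hypergraphs for which $(1+\varepsilon)\log_2|E|$ non-adaptive tests suffice from hypergraphs that need $\Omega(d\log|E|)$. More generally, for every fixed number $s$ of stages, the best polynomial-time approximation ratio is $\Theta(d^{1/s})$ unless P = NP. For $s\ge2$, the hardness persists even when two stages are promised to come within a factor $1+\varepsilon$ of the counting bound.

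## I. Introduction

A group test reveals whether a chosen pool of items contains a contaminated one. Side information often restricts which sets can be contaminated. Gonen, Langberg and Sprintson [1] model this information by a hypergraph $H=(V,E)$, exactly one edge of which is contaminated, and ask how far it can reduce the number of tests.

Their general non-adaptive solution has $O(d\log|E|)$ tests and depends on the edges only through their number and maximum size. An optimal solution tailored to $H$ can be smaller by a factor of order $d$. Can this saving be found efficiently? It is shown in [1] that computing the optimum exactly is NP-hard, and that a $(1+\varepsilon)$-approximation would color 3-colorable graphs with $n^{4\varepsilon}$ colors. Both reductions use edges of unbounded size, and they leave open even the existence of a 2-approximation. This paper determines the order of the best possible ratio, for non-adaptive testing and for every fixed number of stages.

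**Contribution.** For non-adaptive testing we prove NP-hardness of the widest possible gap, up to a constant factor: that between the counting bound and the cost of the random design (Theorem 2). Under randomized reductions we obtain the explicit hardness factor $d/2-1-\varepsilon$ for every $d\ge5$ (Theorem 1). For fixed $s\ge2$, we show that it is NP-hard to distinguish instances solvable with $(1+\varepsilon)\log_2|E|$ tests in two stages from instances that need $\Omega(d^{1/s}\log|E|)$ tests in $s$ stages (Theorem 3). Known algorithms match these bounds.

The reductions start from a graph $G$ and place the items in many disjoint copies of it. A coloring of $G$ with few colors yields an almost perfect design. If $G$ has no large independent set, then under any short design some contaminated items conceal their neighbors. The main difficulty is to force this with only $|V(G)|^{O(1)}$ edges, where the exponent does not depend on $d$.

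**Related works.** Most work on this model concerns the number of tests as a function of $d$ and $|E|$. With unrestricted adaptivity, fewer than $\log_2|E|+d$ tests suffice by a theorem of Triesch [2]; see also Vorobyev [3]. De Bonis gave a three-stage scheme with $O(\sqrt d\log|E|+d)$ tests [4], and later $s$-stage schemes with leading factor of order $d^{1/s}$ [5]. Damaschke, Muhammad and Wiener [6] relate disjunct matrices for candidate hypergraphs to the set basis problem. Parida and Moura [7] determine the optimal size of Sperner systems on a graph from its chromatic number. We know of no earlier hardness of approximation that grows with the edge size when that size is fixed.

We borrow several ideas. Tag items, and the use of shared items to disable tests, come from the reduction in [1]. Lemma 1 combines the counting argument for approximate membership testers [8] with the Caro–Wei inequality. The derandomization uses the hitting sets of Hoza and Zuckerman [9], together with their idea of describing samples by short indices into pseudorandom lists.

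## II. Problem Formulation

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. Hypergraphs are given by their edge lists and have at least two edges. The *rank* of a hypergraph is its maximum edge size. A test $T\subseteq V$ is positive on a set $e$ if $T\cap e\neq\emptyset$.

**Definition 1 ($s$-stage group testing).** An $s$-stage scheme for $H=(V,E)$ performs $s$ batches of tests, each determined by the outcomes of the earlier batches. For every contaminated edge $e\in E$, the outcomes must determine $e$. The cost of the scheme is its worst-case total number of tests, and $\mathrm{opt}_s(H)$ is the minimum cost.

Thus $\mathrm{opt}_1$ is the non-adaptive optimum, and
$$\mathrm{opt}_1(H)\ge\mathrm{opt}_2(H)\ge\dots\ge\log|E|.$$

**Definition 2 (hiding).** Given a list of tests, a set $M$ *hides* an item $v$ if every test containing $v$ intersects $M$.

Adding hidden items to a set that contains $M$ changes no outcome.

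### A. Prior upper bounds

The following bound is due to [1] for $s=1$ and to [5] in general. We include a proof to show that it is achievable in deterministic polynomial time.

**Claim 1.** *For $H$ of rank at most $d$, an $s$-stage scheme of cost $O(sd^{1/s}\log|E|)+(s-1)d$ can be computed in polynomial time.*

**Proof.** Consider at most $|E|$ sets of size at most $D$, and let $1\le D'\le D$. Put each item in a test independently with probability $p=1/(2\lceil D\rceil)$. If $|f\setminus f'|\ge D'$, the test intersects $f$ and avoids $f'$ with probability at least $\frac12(1-e^{-pD'})\ge D'/(16D)$. The method of conditional expectations finds a test separating at least this fraction of the remaining such pairs. Hence $O((D/D')\log|E|)$ tests separate all of them.

Let $D_r=d^{1-r/s}$. Before stage $r$ we hold a set $S$ with $|S|\le d$ such that $|e\setminus S|\le D_{r-1}$ for all edges $e$ consistent with the outcomes. Initially $S=\emptyset$. Test the items of $S$ individually, and apply the preceding paragraph on $V\setminus S$ with $D=D_{r-1}$ and $D'=D_r$. Any two edges that remain consistent satisfy $|e\setminus e'|<D_r$, so any one of them can serve as the next $S$. Since $D_s=1$, one edge remains at the end. Each stage has at most $|E|$ possible histories, so the entire scheme is computed in polynomial time. ∎

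For fixed $d$ and $s$, instances with $|E|\le2^d$ can be solved by exhaustive search after deleting isolated items. Claim 1 therefore gives approximation ratio $O(sd^{1/s})$. The table compares this with the hardness results, for fixed $s$.

| Stages | Achievable ratio | Hardness in [1] | NP-hardness proved here |
|---|---|---|---|
| $1$ | $O(d)$ | exact; $1+\varepsilon$ conditionally | $\Omega(d)$ |
| $s\ge2$ | $O(d^{1/s})$ | not considered | $\Omega(d^{1/s})$ |

### B. Tools

Write $\chi(G)$ for the chromatic number and $\alpha(G)$ for the independence number.

**Claim 2** (Feige and Kilian [10], derandomized by Zuckerman [11]). *For every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^\eta$ from those with $\alpha(G)\le N^\eta$.*

We may assume that $N$ is a power of two and that $G$ has no isolated vertices. To see this, start with parameter $\eta/2$, duplicate some vertices to reach a power of two, and completely join two copies of the result. This at most doubles $\chi$ and $\alpha$.

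In all our reductions, $\eta$ is sufficiently small and $N$ is sufficiently large in terms of the fixed parameters.

**Claim 3** (Caro–Wei; see [12]). *Every graph $F$ satisfies $\sum_u 1/(1+\deg_F u)\le\alpha(F)$.*

A read-once branching program of width $w$ and length $r$ reads $r$ bits in order and has at most $w$ states at each position. Its transitions may depend on the position.

**Claim 4** (Hoza and Zuckerman [9]). *There is an absolute integer $K\ge1$ with the following property. Given $w$ and $r\le\log^2w$, one can list at most $w^K$ strings in $\{0,1\}^r$, in time polynomial in $w$, such that every program of width $w$ and length $r$ with acceptance probability at least $1/w$ accepts a listed string.*

The last tool is a standard property of the inner product (compare [13]).

**Claim 5.** *Let $S_1,\dots,S_6\subseteq\mathbb F_q$ satisfy $\Pi:=\prod_l|S_l|>q^5$. Then $x_1x_2+x_3x_4+x_5x_6$ takes every value in $\mathbb F_q$ on $S_1\times\dots\times S_6$.*

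**Proof.** For a nontrivial additive character $\psi$, Cauchy–Schwarz and Parseval give $|\sum_{u\in S,v\in S'}\psi(uv)|\le\sqrt{q|S||S'|}$. By orthogonality of characters, each value is taken at least $\Pi/q-\sqrt{q^3\Pi}>0$ times. ∎

## III. Non-adaptive Generalized Group Testing

### A. A reduction from graph coloring

Let $G$ be a graph on a vertex set $U$ of size $N$. Write $u\sim u'$ for adjacency and $\alpha=\alpha(G)$. Our items are pairs $(j,u)\in J\times U$, where $J$ is a finite set. We call $j$ the *block* of the item and $u$ its *label*.

A vector $y\in U^J$ is identified with the set $\{(j,y_j):j\in J\}$ and is called a *transversal*. For $C\subseteq J\times U$, put
$$C_j=\{u:(j,u)\in C\},\qquad \delta(C)=\prod_{j\in J}\frac{|C_j|}{N}.$$
The *density* $\delta(C)$ is the probability that a uniform transversal is contained in $C$.

All our lower bounds for fixed rank rest on the following inequality.

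**Lemma 1.** *Fix $t$ tests and a set $C\subseteq J\times U$. For a transversal $y\subseteq C$, let $h_j(y)$ be the number of $x\in C_j$ such that $x\sim y_j$ and $y$ hides $(j,x)$. Then*
$$\sum_{y\subseteq C}\ \prod_{j\in J}\frac1{1+h_j(y)}\le2^t\alpha^{|J|}.$$

**Proof.** Fix one of the $2^t$ outcome vectors. Let $W_j$ be the set of $u\in C_j$ such that $(j,u)$ lies in no negative test. If $y\subseteq C$ has this outcome, then $y_j\in W_j$, and $h_j(y)$ is the degree of $y_j$ in $G[W_j]$. By Claim 3, these transversals contribute at most
$$\prod_{j\in J}\ \sum_{u\in W_j}\frac1{1+\deg_{G[W_j]}u}\le\alpha^{|J|}.$$
Summing over the outcome vectors proves the lemma. ∎

Now let $J=[k]$. A *request* is a pair $(M,v)$, where $v=(j,x)$ is an item, $M$ is a set with exactly one item in block $j$, and the label of that item is adjacent to $x$. Given a list of requests $(M_q,v_q)$, $q\in[Q]$, add new *tag* items $z_1,\dots,z_Q$. The *hypergraph of the list* has the $2Q$ edges
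$$M_q\cup\{z_q\},\qquad M_q\cup\{z_q,v_q\}\qquad(q\in[Q]).$$

**Lemma 2.** *Let $H$ be the hypergraph of a list of requests. Under any non-adaptive solution for $H$, no $M_q$ hides $v_q$. Moreover,*
$$\mathrm{opt}_1(H)\le\log|E|+2k\lceil\log\chi(G)\rceil.$$

**Proof.** If $M_q$ hides $v_q$, the two edges containing $z_q$ have the same outcome.

For the upper bound, use $\lceil\log Q\rceil\le\log|E|$ tests on the tags to read the binary expansion of $q-1$. Color $G$ properly with binary strings of length $\lceil\log\chi(G)\rceil$. For each block, bit position and bit value, test the items of that block whose label has a color with that value in that position. Adjacent labels have different colors. So for every $q$, one of these tests contains $v_q$ and avoids $M_q\cup\{z_q\}$. ∎

**Theorem 1.** *Fix $d\ge5$ and $0<\varepsilon<1/4$. For hypergraphs of rank at most $d$, it is NP-hard under randomized reductions to distinguish*
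$$\mathrm{opt}_1(H)\le(1+\varepsilon)\log|E|\qquad\text{from}\qquad\mathrm{opt}_1(H)\ge\left(\tfrac d2-1-\varepsilon\right)\log|E|.$$

**Proof.** Take $G$ from Claim 2. Put
$$k=d-2,\qquad t=\lfloor(1-\eta)k\log N\rfloor-1,\qquad P=kNt+1.$$
Sample $P$ independent uniform transversals of $[k]\times U$. For each sample $y$, list all requests $(y,(j,x))$ with $x\sim y_j$. The hypergraph $H$ of this list has rank $d$, and $P\le Q\le kNP$. Hence
$$\log N\le\log|E|\le(2+o(1))\log N.$$

If $\chi(G)\le N^\eta$, Lemma 2 gives $\mathrm{opt}_1(H)\le(1+\varepsilon)\log|E|$ for every choice of samples.

Suppose that $\alpha\le N^\eta$, and fix $t$ tests on $[k]\times U$. By Lemma 1 with $C=[k]\times U$, at most $2^t\alpha^k\le N^k/2$ transversals have $h_j(y)=0$ for all $j$. So the probability that no listed request has its item hidden is at most $2^{-P}$. There are $2^{kNt}$ lists of $t$ tests. With probability at least $1/2$, each of them therefore leaves the item of some request hidden.

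Deleting tags from tests does not affect hiding, and shorter lists can be padded with empty tests. In this event Lemma 2 gives $\mathrm{opt}_1(H)>t\ge(d/2-1-\varepsilon)\log|E|$. ∎

### B. A deterministic reduction

We replace the random transversals by an explicit family. We construct it in the generality needed in Section IV.

**Definition 3 (masks and shadows).** Let $J$ be partitioned into $k$ *groups* $J^1,\dots,J^k$ of $g$ blocks each. A *mask* is a pair $(M,i)$, where $i\in[k]$ and $M\subseteq J\times U$ has exactly one item in each block of $J^i$ and at most two in every other block.

Given a list of tests and a set $C\subseteq J\times U$, the *shadow* of the mask consists of the items $(j,x)\in C$ with $j\in J^i$ such that $M$ hides $(j,x)$ and $x$ is adjacent to the label of $M$ in block $j$. Its density is taken over the blocks of $J^i$.

**Lemma 3.** *There is an absolute integer $A\ge2$ with the following property. Fix integers $a,g\ge1$ and $k\ge8(a+2)$. For all sufficiently large powers of two $N$, one can construct in polynomial time a nonempty list of at most $N^{Aa}$ masks such that the following holds whenever $\alpha^{kg}\le N$.*

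*For every $C\subseteq J\times U$ with $\delta(C)\ge N^{-a}$ and every list of $t\le\frac k8\log N$ tests, some listed mask $(M,i)$ has $M\subseteq C$ and a shadow of density at least $N^{-Aa}$.*

**Proof.** Each mask has two parts. The first makes all but $O(\log N)$ of the relevant tests positive. The remaining tests can be tracked by a narrow branching program, so the second part can be taken from a hitting set.

*Construction.* Put $m=kg$ and identify $J$ with $[m]$. Identify $U$ with $\mathbb F_N=\{\zeta_1,\dots,\zeta_N\}$. Let $\mathcal L$ consist of all sets
$$\Lambda=\{(j,f(\zeta_j,\zeta_{p_j})):j\in I\},$$
where $f(X,Y)=c_0+c_1X+c_2Y+c_3XY$ has coefficients in $\mathbb F_N$, $I\subseteq J$, and $p\in[N]^J$ satisfies $\prod_jp_j\le N^a$. The number of such vectors $p$ is at most
$$\sum_{p\in[N]^J}\frac{N^a}{\prod_jp_j}\le N^a(1+\ln N)^m.$$
Hence $|\mathcal L|\le N^{a+5}$.

Let $\mathcal Y\subseteq U^J$ be the hitting set of Claim 4 for width $w=N^{a+4}$ and length $m\log N$. Write $\Lambda^{-i}$ for $\Lambda$ with its items in group $i$ deleted. We list the masks
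$$(y\cup\Lambda^{-i},\,i),\qquad y\in\mathcal Y,\quad\Lambda\in\mathcal L,\quad i\in[k].$$
With $A=5K+7$, their number is at most $kN^{a+5}N^{K(a+4)}\le N^{Aa}$. Now fix $C$ and the tests.

*Step 1: choosing $\Lambda$.* For a test $T$, let $\lambda_T=\sum_j|T_j\cap C_j|/|C_j|$. We claim that some $\Lambda\in\mathcal L$ satisfies
$$\Lambda\subseteq C\qquad\text{and}\qquad\sum_{T:\,T\cap\Lambda=\emptyset}\lambda_T\le4t.\tag{1}$$

Choose $f$ uniformly, and let $n_j=\lceil N/(2|C_j|)\rceil\le N/|C_j|$. If exactly one $p\in[n_j]$ has $f(\zeta_j,\zeta_p)\in C_j$, put the corresponding item in $\Lambda$. Otherwise leave block $j$ empty. Then $\Lambda\subseteq C$, and $\Lambda\in\mathcal L$ because $\prod_jn_j\le1/\delta(C)\le N^a$.

The values of $f(\zeta_j,\cdot)$ are uniform and pairwise independent. So for $x\in C_j$,
$$\Pr[(j,x)\in\Lambda]\ge\frac{n_j}N\left(1-\frac{(n_j-1)|C_j|}N\right)\ge\frac1{4|C_j|}.$$
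The functions $f(\zeta_j,\cdot)$ for different $j$ are also pairwise independent. Thus $|T\cap\Lambda|$ is a sum of pairwise independent indicators, one per block, with mean at least $\lambda_T/4$. Chebyshev's inequality gives $\lambda_T\Pr[T\cap\Lambda=\emptyset]\le4$. Summing over the tests shows that some $\Lambda$ satisfies (1). Fix it.

*Step 2: bounding the remaining tests.* Let $\rho(v)$ be the number of tests that contain the item $v$ and avoid $\Lambda$. Let $\rho_j$ be its average over the items of $C$ in block $j$. By (1), $\sum_j\rho_j\le4t$. Put
$$L=\{(j,x)\in C:\rho(j,x)\le2\rho_j\}.$$
Markov's inequality gives $|L_j|\ge|C_j|/2$, so $\delta(L)\ge2^{-m}N^{-a}$.

Let $t_i$ count the tests that intersect $\Lambda$ but avoid $\Lambda^{-i}$. No test is counted for two different groups. Hence the numbers $\tau_i=t_i+2\sum_{j\in J^i}\rho_j$ have sum at most $9t$. Call group $i$ *light* if $\tau_i\le3\log N$. Since $18t/k\le3\log N$, at least $k/2$ groups are light. By the definition of $\tau_i$:

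> (∗) If $i$ is light and $x\in U^{J^i}$ is contained in $L$, then at most $3\log N$ tests intersect $x$ and avoid $\Lambda^{-i}$.

*Step 3: a random second part.* Apply Lemma 1 to $L$, which contains $\delta(L)N^m$ transversals. By Markov's inequality, at least half of them satisfy
$$\prod_{j\in J}\frac{1+h_j(y)}N\ge\frac{\delta(L)}{2^{t+1}\alpha^m}\ge N^{-a-2-k/8}\ge N^{-k/4}.$$
Every factor on the left is at most 1. So for each such $y$, the product over some light group $J^i$ is at least $N^{-1/2}$. Each factor in that group is then at least $N^{-1/2}$, which forces $h_j(y)\ge1$. Therefore
$$\prod_{j\in J^i}\frac{h_j(y)}N\ge2^{-g}N^{-1/2}.\tag{2}$$

Say that $y\in U^J$ *covers* $x\in U^{J^i}$ if both are contained in $L$, $x_j\sim y_j$ for all $j\in J^i$, and $y$ hides every item of $x$. The left side of (2) is the fraction of $x$ covered by $y$. Hence, for one fixed light group $i$ and independent uniform $x$ and $y$,
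$$\Pr[y\text{ covers }x]\ge\frac{\delta(L)}{2k}\,2^{-g}N^{-1/2}\ge2N^{-a-1}.$$
Let $X$ be the set of $x$ that a uniform $y$ covers with probability at least $N^{-a-1}$. It follows that $|X|\ge N^{-a-1}N^g$.

*Step 4: an explicit second part.* For $x\in X$, consider the program that reads $y$ and accepts exactly when:

- $y\subseteq C$;
- $y_j\sim x_j$ for all $j\in J^i$;
- $y$ intersects every test that intersects $x$ and avoids $\Lambda^{-i}$.

It stores the current label, one failure bit, and the subset of these tests intersected so far. By (∗), its width is at most $2N^4\le w$. It accepts every $y$ that covers $x$, so its acceptance probability is at least $1/w$. It therefore accepts a member of $\mathcal Y$.

By the pigeonhole principle, a single $y\in\mathcal Y$ is accepted for at least $|X|/|\mathcal Y|$ choices of $x$. The set $M=y\cup\Lambda^{-i}$ is contained in $C$, and all these $x$ are contained in the shadow of $(M,i)$. The density of that shadow is at least $N^{-a-1-K(a+4)}\ge N^{-Aa}$. ∎

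**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $d$ and every $0<\varepsilon<1$. For hypergraphs of rank at most $d$, it is NP-hard to distinguish*
$$\mathrm{opt}_1(H)\le(1+\varepsilon)\log|E|\qquad\text{from}\qquad\mathrm{opt}_1(H)\ge c\,d\log|E|.$$

**Proof.** Take $G$ from Claim 2. Apply Lemma 3 with $a=g=1$ and $k=\lfloor(d-1)/2\rfloor$, so that groups are single blocks. For each mask $(M,i)$, list the requests $(M,(i,x))$, where $x$ ranges over the neighbors of the label of $M$ in block $i$. Repeat requests until $Q=N^{A+1}$. The hypergraph $H$ of this list has rank at most $2k+1\le d$, and $\log|E|=(A+1)\log N+1$.

If $\chi(G)\le N^\eta$, Lemma 2 gives $\mathrm{opt}_1(H)\le(1+\varepsilon)\log|E|$.

If $\alpha\le N^\eta$, then $\alpha^k\le N$. Take $C=[k]\times U$. For any list of at most $\frac k8\log N$ tests, some mask has a nonempty shadow, so the item of some request is hidden. Lemma 2 gives
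$$\mathrm{opt}_1(H)>\frac k8\log N\ge\frac{d}{32(A+2)}\log|E|.\qquad∎$$

When the rank is unrestricted, a much simpler reduction suffices.

**Claim 6.** *For every $\varepsilon>0$, approximating $\mathrm{opt}_1(H)$ within $|E|^{1-\varepsilon}$ is NP-hard, even if $|V|=|E|$.*

**Proof.** For each $x\in U$, with neighborhood $\Gamma(x)$, take a new item $z_x$ and the edges $\Gamma(x)\cup\{z_x\}$ and $\Gamma(x)\cup\{z_x,x\}$. A test separating these edges contains $x$ and none of its neighbors. Assigning such a test to each $x$ properly colors $G$. Conversely, the color classes of $G$ and $\log N$ tests on the tags form a solution. Thus
$$\chi(G)\le\mathrm{opt}_1(H)\le\chi(G)+\log N.$$
Since $|V|=|E|=2N$ and $\chi(G)\ge N/\alpha$, the result follows from Claim 2. ∎

## IV. Multi-stage Generalized Group Testing

To defeat $s$ stages we nest $s$ masks, each about $k$ times smaller than the preceding one. Each mask hides everything below it for one stage. A short *key* names each mask, so that a scheme which knows a good coloring can read all the masks at once.

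**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every fixed $s\ge2$, every fixed $d$ sufficiently large in terms of $s$, and every $0<\varepsilon<1$. For hypergraphs of rank at most $d$, it is NP-hard to distinguish*
$$\mathrm{opt}_2(H)\le(1+\varepsilon)\log|E|\qquad\text{from}\qquad\mathrm{opt}_s(H)\ge c^sd^{1/s}\log|E|.$$

**Proof.** Take $G$ from Claim 2, and put
$$b=A^s,\qquad a_r=A^{s-r}\quad(0\le r\le s),\qquad k=\left\lfloor\left(\frac d{32b}\right)^{1/s}\right\rfloor.$$
For large $d$ we have $k\ge8(b+2)$ and $k\ge d^{1/s}/(12A)$.

*Blocks and keys.* Let $J_0$ consist of $2b$ blocks. For $r\ge1$, let $J_r$ consist of $6b$ *key blocks* and $k$ groups, each a copy of $J_{r-1}$. Since $|J_r|+6b\le k(|J_{r-1}|+6b)$, we have $|J_r|\le8bk^r$.

Apply Lemma 3 with $a=a_r$ to the groups of $J_r$. It gives a list $\mathcal M_r$ of at most $N^{a_{r-1}}\le N^b$ masks. Identify $U^b$ with the field $\mathbb K$ of order $N^b$, and fix a surjection $\mathbb K\to\mathcal M_r$. A *key* is a transversal of the key blocks of $J_r$, viewed as a vector $(x_1,\dots,x_6)\in\mathbb K^6$. It *names* the mask assigned to $x_1x_2+x_3x_4+x_5x_6$.

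*The hypergraph.* Let
$$E_0=\big\{\{(j,u),(j,u')\}:j\in J_0,\ u\sim u'\big\}.$$
For $r\ge1$, let $E_r$ consist of the sets $\kappa\cup M\cup e\subseteq J_r\times U$ such that:

1. $\kappa$ is a key naming $(M,i)\in\mathcal M_r$;
2. $e$ is a member of $E_{r-1}$, placed in group $i$;
3. for every $(j,x)\in e$, the label $x$ is adjacent to the label of $M$ in block $j$.

Members of $E_s$ have size at most $2+2\sum_{r=1}^s|J_r|\le32bk^s\le d$. Each is determined by $s$ keys and a member of $E_0$. So, with $\ell=(6bs+1)(s+2)$, we have $|E_s|\le2bN^{6bs+2}\le N^\ell$.

Let $H$ consist of $E_s$ and $N^\ell$ singleton edges on new items. It can be constructed in polynomial time, and
$$\ell\log N\le\log|E|\le\ell\log N+1.\tag{3}$$

*First direction.* Suppose that $\chi(G)\le N^\eta$, and fix an optimal coloring $\phi$. Give the item $(j,u)$ the color $(j,\phi(u))$.

The first stage finds the set of colors occurring in the contaminated edge. This set has size at most $d$, and there are at most $(|J_s|N^\eta+1)^d$ possibilities for it. Apply the one-stage case of Claim 1 to the colors, testing unions of color classes. This costs
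$$O\big(d^2\log(|J_s|N^\eta+1)\big)\le\varepsilon\log N$$
tests. If no color occurs, the edge is one of the added singletons, and the second stage finds it with $\ell\log N$ tests.

Otherwise the edge has the form
$$\kappa_s\cup M_s\cup\dots\cup\kappa_1\cup M_1\cup e_0,$$
along a chain of copies $J_s\supset J_{s-1}\supset\dots\supset J_0$. A block of $J_r\setminus J_{r-1}$ holds one item from each of $M_s,\dots,M_{r+1}$ and at most two from $\kappa_r\cup M_r$. It therefore holds at most $s+1$ items. A block of $J_0$ holds $s$ items, except for the block $j^*$ containing $e_0$, which holds $s+2$.

By condition 3 and the definition of $E_0$, the labels in $j^*$ are pairwise adjacent. Hence $j^*$ is the unique block in which $s+2$ colors occur. The first stage thus reveals $j^*$, and with it the whole chain.

Consider $j^*$ and the $6bs$ key blocks along the chain. Within each of these blocks the contaminated labels are pairwise adjacent, so each contaminated item is the only one of its color. We read its label with $\log N$ tests inside its color class, one per bit. There are at most $\ell$ such items, and all these tests are performed in the second stage.

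The results determine the edge. The key blocks of $J_s$ contain only $\kappa_s$, which names $M_s$. After the items of $M_s$ are removed, the key blocks of $J_{s-1}$ contain only $\kappa_{s-1}$, and so on. The two items finally left in $j^*$ form $e_0$. By (3),
$$\mathrm{opt}_2(H)\le(\ell+\varepsilon)\log N\le(1+\varepsilon)\log|E|.$$

*Second direction.* Suppose that $\alpha\le N^\eta$, where $\eta\le1/|J_s|$. Then Lemma 3 applies at every level. Put $t=\lfloor\frac k8\log N\rfloor$. We prove the following statement by induction on $r$.

> If $C\subseteq J_r\times U$ has density at least $N^{-a_r}$, then no $r$-stage scheme of cost at most $t$ distinguishes all members of $E_r$ contained in $C$.

Let $r=0$. Since $C$ has density at least $N^{-b}$ on $2b$ blocks, some block has $|C_j|\ge\sqrt N>\alpha+1$. Then $G[C_j]$ has at least two edges. So $C$ contains two members of $E_0$, which cannot be distinguished without tests.

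Let $r\ge1$, and suppose that such a scheme exists. The restrictions of $C$ to the groups and to the key blocks both have density at least $N^{-a_r}$. Apply Lemma 3 to the former and to the first-stage tests. We obtain a mask $(M,i)\in\mathcal M_r$ with $M\subseteq C$ whose shadow $C'$ has density at least $N^{-a_{r-1}}$. The keys contained in $C$ form a product set in $\mathbb K^6$ of density at least $N^{-a_r}>1/|\mathbb K|$. By Claim 5, one of them, say $\kappa$, names $(M,i)$.

For every $e\in E_{r-1}$ contained in $C'$, the set $\kappa\cup M\cup e$ belongs to $E_r$ and is contained in $C$. Since $M$ hides every item of $C'$, all these sets have the same first-stage outcome as $\kappa\cup M$. The remaining $r-1$ stages must distinguish them.

On these sets, a test intersecting $\kappa\cup M$ is always positive, and any other test is simply a test on $e$. We thus obtain an $(r-1)$-stage scheme of cost at most $t$ for the members of $E_{r-1}$ contained in $C'$. This contradicts the induction hypothesis.

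Taking $r=s$ and $C=J_s\times U$, and using (3), gives
$$\mathrm{opt}_s(H)>\frac k8\log N\ge\frac{d^{1/s}}{192A\ell}\log|E|.$$
Since $\ell=(6sA^s+1)(s+2)=2^{O(s)}$, the theorem follows. ∎

**Corollary 1.** *Assume P ≠ NP and fix $s\ge1$. The best polynomial-time approximation ratio for $\mathrm{opt}_s$ on hypergraphs of rank at most a fixed $d$ is $\Theta(d^{1/s})$, where the implied constants depend only on $s$.*

**Proof.** The upper bound follows from Claim 1 and the remark after it. The lower bound follows from Theorems 2 and 3, because $\mathrm{opt}_s\le\mathrm{opt}_2$ for $s\ge2$. ∎

## V. Concluding Remarks

For every fixed number of stages, the known general-purpose schemes are optimal approximation algorithms up to constant factors, unless P = NP. Unrestricted adaptivity behaves differently, since its optimum is always within an additive $d$ of the counting bound [2].

The reductions also limit lower-bound methods. Unless NP = coNP, no system of short, efficiently checkable certificates can prove $\mathrm{opt}_1(H)>(1+\varepsilon)\log|E|$ for all instances that need $cd\log|E|$ tests. Applied to a complete graph $G$, the construction of Theorem 2 gives explicit instances of this kind, which removes the factor $\log d$ from the non-adaptive lower bound of [1].

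Our results concern zero-error identification, and the reductions do not address recovery with a small error probability. Also open are the exact non-adaptive approximation threshold, the ranks $2\le d\le4$, and the correct dependence on $s$ in Theorem 3.

## References

[1] M. Gonen, M. Langberg and A. Sprintson, "Group testing on general set-systems," arXiv:2202.04988, 2022.

[2] E. Triesch, "A group testing problem for hypergraphs of bounded rank," *Discrete Applied Mathematics*, vol. 66, 1996.

[3] I. Vorobyev, "Note on generalized group testing," arXiv:2211.04264, 2022.

[4] A. De Bonis, "Group testing in arbitrary hypergraphs and related combinatorial structures," arXiv:2307.09608, 2023.

[5] A. De Bonis, "Improved bounds for group testing in arbitrary hypergraphs," arXiv:2404.18783, 2024.

[6] P. Damaschke, A. S. Muhammad and G. Wiener, "Strict group testing and the set basis problem," *Journal of Combinatorial Theory, Series A*, vol. 126, 2014.

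[7] P. Parida and L. Moura, "Cover-free families on graphs," arXiv:2605.12634, 2026.

[8] L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman, "Exact and approximate membership testers," in *Proc. STOC*, 1978.

[9] W. M. Hoza and D. Zuckerman, "Simple optimal hitting sets for small-success RL," *SIAM Journal on Computing*, vol. 49, 2020; also ECCC TR18-063.

[10] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *Journal of Computer and System Sciences*, vol. 57, 1998.

[11] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.

[12] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[13] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM Journal on Computing*, vol. 17, 1988.
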